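\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tH}{\widetilde H}
\newcommand{\tV}{\widetilde V}

\title{Inference without the Maximizer:\\ Confidence Regions at Regular Stationary Points\\ of Latent Space Network Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence regions for the latent positions of a network are usually justified by a correct model, a maximizer that is unique up to symmetry, and an algorithm that finds it. We give a theory that uses none of these. The edges are binary and independent. Their probabilities are restricted only through the expected degrees, which may be logarithmic and heavy-tailed. We fit a logistic inner-product model of any fixed dimension and consider all approximate stationary points that pass observable boundedness and variance checks. The target for a node is the position it would receive in the fitted embedding if its edges were replaced by their probabilities. With high probability, at all these points at once, the sandwich ellipsoids cover their targets for at least the nominal proportion of nodes, up to $O(\delta^{1/4})$. Here $\delta$ is an observable ratio of standard error to embedding spread. No eigengap is needed, and coverage can fail when $\delta$ is of order one. Suppose further that all edge probabilities are at most of the order of their mean, the average degree grows faster than $\log n$, and the spread is of constant order. Then ellipsoids of radius $(1+o(1))\sqrt{2\log n}$ cover all nodes simultaneously, and the targets jointly solve the population score equations up to $o(1)$ standard errors. Under a correct, bounded and nondegenerate model, the targets of any such fit with nearly optimal likelihood equal the true positions to the same accuracy, up to a rigid motion.
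\end{abstract}

\section{Introduction}

Latent space models describe a network by giving each node a vector in a low-dimensional space \cite{HRH,MMY}. The fitted vectors are plotted, clustered and compared. All these uses raise the same question: how much of the position of a node is noise?

One line of research answers it for spectral embeddings and their refinements under random dot product graphs \cite{Athreya,XX}. A second line treats nonlinear links by maximum likelihood. Li, Wu, Cui, Xu and Zhu \cite{Li} prove asymptotic normality of a constrained maximizer. The likelihood is not concave, so this result does not by itself apply to anything one computes. Tian, Sun and He \cite{TSH} address that difficulty. They remove the need for distinct eigenvalues and prove that a data-adaptive gradient method with a spectral start converges to the maximizer. Huang and Gu \cite{HG} obtain inference directly for warm-started gradient descent in generalized factor models.

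These guarantees rely on the model being true. If it is not, the population likelihood may have several inequivalent maximizers and a singular Hessian. The guarantees for the initial estimator are lost, and different runs may return different embeddings. The analyst is left with one approximately stationary point and no theorem about it.

We prove that stationarity is itself a sufficient basis for inference, provided that the output passes a few checks. Our contributions are the following.
\begin{enumerate}
\item \textit{Coverage without a model.} For independent binary edges satisfying a degree condition, the sandwich ellipsoids cover at least the nominal proportion of their targets, up to $C\delta^{1/4}$. This holds uniformly over all regular stationary points, including local maxima and saddle points (Theorem~\ref{thm:main}). The error depends on the fit only through an observable ratio $\delta$. It need not vanish when $\delta$ stays of order one (Proposition~\ref{prop:sharp}).
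\item \textit{Simultaneous inference.} When the edge probabilities are at most of the order of their mean, the average degree is much larger than $\log n$, and the fit has constant spread, all nodes are covered at once. To first order, the radius is the Bonferroni radius (Theorem~\ref{thm:sim}).
\item \textit{Identification of the target.} In the same setting, the targets form an approximate stationary point of the population likelihood. If the model is correct and nondegenerate and the likelihood is nearly optimal, they agree with the true positions (Theorem~\ref{thm:target}).
\end{enumerate}

Section~\ref{sec:model} defines the fits and their targets, and Section~\ref{sec:gaps} discusses earlier work. Sections~\ref{sec:main} and~\ref{sec:sim} state the results. All proofs are in the Supplement that follows Section~\ref{sec:disc}.

\smallskip
\textit{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Rows of matrices are treated as column vectors, and $1_n$ is the vector of ones. The dimension $k\ge1$ and an arbitrary constant $M\ge 2$ are fixed throughout. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $k$ and $M$. We put $F_m(r)=\Pr(\chi^2_m\le r^2)$.

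\section{Working Model and Inferential Target}\label{sec:model}

We observe a symmetric $n\times n$ adjacency matrix $A$ with zero diagonal. The entries $A_{ij}$, $i<j$, are independent Bernoulli variables, and $P=\mathbb EA$. Let $d_i=\sum_jP_{ij}$, $d=n^{-1}\sum_id_i$ and $\rho=d/n$.

\begin{condition}[Degrees]\label{c:deg}
For every $i$, $\ \max\{24\log n,\ d/M\}\le d_i\le\sqrt{Mnd}$.
\end{condition}

No rank, smoothness or spectral assumption is made on $P$. Individual entries may equal zero or one, and the largest degree may far exceed the average.

An \emph{embedding} is a matrix $Y=[Z,\alpha]\in\R^{n\times(k+1)}$ with rows $y_i=(z_i,\alpha_i)$. Let $W=[Z,1_n]$, with rows $w_i$. With $\sigma(t)=e^t/(1+e^t)$ and $b_i=d_i/\sqrt{nd}$, the working model is
\begin{equation}\label{eq:model}
p_{ij}=p_{ij}(y_i,y_j)=\sigma\{\log(b_ib_j)+\Theta_{ij}\},\qquad \Theta_{ij}=\alpha_i+\alpha_j+\langle z_i,z_j\rangle .
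\end{equation}
This is the logistic model of \cite{MMY,Li,TSH}. The offsets only fix the origin from which $\alpha_i$ is measured, and they are not needed to compute a fit. Two embeddings are \emph{equivalent} if their latent vectors differ by a rigid motion and they have the same matrix $\Theta$.

Let $L(Y)$ be the negative log likelihood, and let $\bar L(Y)$ be the same function with $A$ replaced by $P$. For each node define
\[
g_i=\sum_{j\ne i}(A_{ij}-p_{ij})w_j,\qquad
H_i=\sum_{j\ne i}p_{ij}(1-p_{ij})w_jw_j^\top,\qquad
V_i=\sum_{j\ne i}(A_{ij}-p_{ij})^2w_jw_j^\top .
\]
Thus $g_i=-\nabla_{y_i}L$. Put
\[
\lambda(Y)=\lambda_{\min}(W^\top W/n)\le 1,\qquad \delta(Y)=\frac1{\lambda(Y)\sqrt d}.
\]
When degrees are comparable, the spread of the embedding in its thinnest direction is of order $\lambda(Y)^{1/2}$. The standard error in that direction is of order $\{d\lambda(Y)\}^{-1/2}$. Their ratio is $\delta(Y)$.

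\begin{definition}[Regular fits]\label{def:fit}
An embedding $Y$ is a \emph{regular fit} if
\begin{enumerate}
\item[(a)] $\max_i|y_i|\le M$;
\item[(b)] $H_i\succ0$ and $H_i/M\preceq V_i\preceq MH_i$ for every $i$;
\item[(c)] $\sum_ig_i^\top H_i^{-1}g_i\le M$.
\end{enumerate}
It is a \emph{strong fit} if in addition $\lambda(Y)\ge1/M$.
\end{definition}

Requirement (c) is a stopping rule and holds at every exact stationary point. The matrices in (b) have size $k+1$, and nothing is required of the full Hessian. Under Condition~\ref{c:deg}, all observed degrees are within a factor two of their means with probability $1-O(n^{-2})$. Using observed degrees therefore changes $M$ and $\delta(Y)$ only by constants, so the definition can be checked from the data.

The \emph{target} $y_i^\circ=y_i^\circ(Y)$ of node $i$ is the solution $x$ of
\begin{equation}\label{eq:target}
\bar g_i(x;Y):=\sum_{j\ne i}\{P_{ij}-p_{ij}(x,y_j)\}w_j=0 .
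\end{equation}
It is the Kullback--Leibler projection of the true connection probabilities of node $i$ onto the fitted embedding. It is unique when it exists, because $H_i\succ0$. For $\Gamma\in\R^{m\times(k+1)}$ of rank $m$, define the sandwich statistic
\[
T_i(\Gamma)=\big|(\Gamma H_i^{-1}V_iH_i^{-1}\Gamma^\top)^{-1/2}\,\Gamma(y_i-y_i^\circ)\big| .
\]
The usual Wald ellipsoid of radius $r$ covers $\Gamma y_i^\circ$ exactly when $T_i(\Gamma)\le r$. For example, $\Gamma$ may select the latent vector or one of its coordinates. We set $T_i(\Gamma)=\infty$ if the target does not exist. We write $T_i=T_i(\mathrm I_{k+1})$, and note that $T_i(\Gamma)\le T_i$.

\section{Gaps Left by Existing Theory}\label{sec:gaps}

\subsection{Maximizers and Warm-Started Algorithms}

The results of \cite{Li} concern a correct model and its constrained maximizer, with degrees at least a small power of $n$. Those of \cite{TSH} concern a correct dense model. The expansions of \cite{HG} allow sparse sampling and weak signals up to logarithmic factors, and they yield a simultaneous bootstrap. They too require a correct model and a specified algorithm. Within their models, these papers also cover other edge distributions and give a limit law at each prescribed node, which we do not attempt.

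Our starting point is an observation of \cite{TSH}: repeated eigenvalues cause no harm if the truth is rotated to match the estimate. In other words, the data may choose which population solution is being estimated. Without a correct model, rotations no longer account for all the solutions. Consider a symmetric block model with four equal communities, fitted with $k=1$. No nonconstant embedding is preserved, up to a rigid motion, by all symmetries of $P$. Definition \eqref{eq:target} extends the alignment of \cite{TSH} to such cases, and Theorem~\ref{thm:target} makes this precise.

\subsection{Misspecification and Data-Dependent Targets}

Sandwich variances for projection parameters are classical \cite{White}, and data-dependent targets are standard in post-selection inference \cite{Berk}. Inference at local optima \cite{Chen} and the matching of empirical and population stationary points \cite{MBM} have been developed for nondegenerate stationary points and independent, identically distributed observations. For networks, there is work on a misspecified spectral dimension \cite{TL}, on spectral embeddings of infinite-rank kernels under eigengap conditions \cite{TC}, on limits of learned embeddings \cite{DA}, and on assumption-lean regression with network covariates \cite{LCL}.

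The closest work in its assumptions is that of Ancell, Witten and Kessler \cite{AWK}; see also \cite{AAM}. They allow unstructured edge probabilities and estimate connectivities between selected communities. To do so, they split the network at random into a part for selection and a part for inference. Here there is one target per node, and the whole network is used for both purposes. The difficulty is that the design $W$ of each nodewise regression is a function of the responses. This function may be discontinuous, and we know nothing about how it was computed.

\section{Coverage at All Regular Fits}\label{sec:main}

\subsection{Implicit Regularization from Stationarity}

Let $E=A-P$. To first order, $y_i-y_i^\circ=H_i^{-1}\sum_jE_{ij}w_j$. For a fixed $W$, the empirical distribution of these errors concentrates at speed $e^{-cn}$. The set of all embeddings has entropy of order $n$, which is too large for a union bound.

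Stationarity reduces this entropy. It forces each $y_i$ to be, approximately, a smooth function of the $i$th row of $PW$. For comparable degrees, the bound $\|P\|_\F^2\le nd$ implies that at most $n/K^2$ eigenvalues of $P$ exceed $K\sqrt d$ in absolute value. The remaining eigenvalues are of the order of the noise. As a result, the fits with small $\delta$ lie near a deterministic set whose entropy is a small multiple of $n$. The argument does not need to know how many stationary points there are.

The use of low-complexity gradients comes from nonlinear large deviations \cite{CD}, and its combination with a Frobenius bound appears in \cite{BM}. We carry it out in coordinates whitened by the fit, which lets the argument reach weak embeddings without a logarithmic loss.

\subsection{Distribution Theory}

Let $\kappa(Y)=\max_{i\ne j}|P_{ij}-p_{ij}|$.

\begin{theorem}\label{thm:main}
Assume Condition~\ref{c:deg}. With probability at least $1-Cn^{-2}$, the following holds for every regular fit $Y$, every $1\le m\le k+1$, every $\Gamma\in\R^{m\times(k+1)}$ of rank $m$, and every $r\ge0$:
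\[
-C\delta(Y)^{1/4}\ \le\ \frac1n\#\{i:T_i(\Gamma)\le r\}-F_m(r)\ \le\ C\delta(Y)^{1/4}+C\kappa(Y).
\]
\end{theorem}

In words, ellipsoids that are small relative to the embedding have at least nearly nominal coverage. The analyst may run any number of algorithms and choose the fit, the contrast and the level after seeing the results.

The coverage is asymptotically exact when $\delta(Y)$ and $\kappa(Y)$ tend to zero. The second requirement holds whenever the true and fitted probabilities are uniformly small, however wrong the model is. The term $\kappa(Y)$ cannot be dropped in general, because a matrix $P$ with entries in $\{0,1\}$ produces no noise.

\begin{corollary}\label{cor:main}
\textup{(i)} On the event of Theorem~\ref{thm:main}, take any regular fit. Apply the Benjamini--Hochberg procedure at level $q$ to the $n$ sandwich Wald tests of hypotheses $\Gamma y_i^\circ=\theta_i$. If it makes $R\ge1$ rejections, the false discovery proportion is at most $q+C\delta(Y)^{1/4}n/R$.

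\textup{(ii)} Let $P$ be random, with a law invariant under relabeling of the nodes, and let the edges be independent given $P$. Run any algorithm after a uniformly random relabeling. Fix $\Gamma$, $r$ and $\delta>0$. Let $\cE$ be the event that Condition~\ref{c:deg} holds and the output is a regular fit with $\delta(Y)\le\delta$. Then, for every node $i$,
\[
\Pr\{\cE,\ T_i(\Gamma)>r\}\le\{1-F_m(r)+C\delta^{1/4}\}\Pr(\cE)+Cn^{-2}.
\]
\end{corollary}

Part (ii) applies to graphon sampling. The next result shows that the requirement $\delta(Y)\to0$ cannot be weakened to $\delta(Y)=O(1)$.

\begin{proposition}\label{prop:sharp}
Let $k=1$, let $P_{ij}=1/2$ for $i\ne j$, and let $M$ be a sufficiently large constant. With probability tending to one, there is a regular fit with $\delta(Y)=\sqrt2/4+o(1)$ and
\[
\sup_{r\ge0}\Big[F_2(r)-\frac1n\#\{i:T_i\le r\}\Big]\ge c .
\]
\end{proposition}

\section{Simultaneous Inference and Identification of the Target}\label{sec:sim}

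\subsection{Simultaneous Coverage}

\begin{condition}[Bounded density ratio]\label{c:flat}
$P_{ij}\le M\rho$ for all $i,j$, and $d/\log n\to\infty$.
\end{condition}

This condition still places no restriction on the rank or the eigengaps of $P$.

\begin{theorem}\label{thm:sim}
Assume Conditions~\ref{c:deg}--\ref{c:flat} and fix $\eps>0$. With probability tending to one, for every strong fit all targets exist and
\[
\max_iT_i\le(1+\eps)\sqrt{2\log n},\qquad \max_i|y_i-y_i^\circ|\le C\sqrt{(\log n)/d}.
\]
\end{theorem}

The Bonferroni radius for $n$ Gaussian vectors is also $(1+o(1))\sqrt{2\log n}$. Thus the freedom to choose among stationary points costs nothing at first order.

Leave-one-out arguments such as those of \cite{MWCC,HG} compare two trajectories or two isolated optima. Neither is available here. We show instead that boundedly many summary statistics determine an approximate stationary point, an idea borrowed from determining modes and nodes in fluid dynamics \cite{FP,FT}. After deleting one node, the whole set of approximate stationary points can then be covered by polynomially many small balls.

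\subsection{What the Targets Estimate}

Each target is defined with the other nodes at their noisy positions. The next theorem shows that this noise averages out. Let $Y^\circ$ have rows $y_i^\circ$.

\begin{theorem}\label{thm:target}
Assume Conditions~\ref{c:deg}--\ref{c:flat} and fix $\eps>0$. The following hold with probability tending to one.
\begin{enumerate}
\item[(i)] Every strong fit satisfies $\max_i|\nabla_{y_i}\bar L(Y^\circ)|\le\eps\sqrt d$.
\item[(ii)] Suppose that $P_{ij}=p_{ij}(y_i^\star,y_j^\star)$ for $i\ne j$, with $\max_i|y_i^\star|\le M$ and $\lambda(Y^\star)\ge1/M$. There is a constant $c_\star=c_\star(k,M)>0$ such that every strong fit with $L(Y)\le L(Y^\star)+c_\star nd$ satisfies
\[
\max_i|y_i^\circ-\tilde y_i|\le\eps/\sqrt d
\]
for some $\tilde Y$ equivalent to $Y^\star$.
\end{enumerate}
\end{theorem}

For a strong fit, the scale of a nodewise score is $\sqrt d$ and that of a standard error is $d^{-1/2}$. Part (i) therefore says that $Y^\circ$ solves the noise-free equations to a higher accuracy than the data can resolve at any node. It does not assert that an exact population solution is nearby.

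In part (ii), $\kappa(Y)\to0$ by Theorem~\ref{thm:sim}, and replacing $y_i^\circ$ by $\tilde y_i$ changes each $T_i(\Gamma)$ by $o(1)$. Hence the proportion of \emph{true} positions covered tends to the nominal level, and the simultaneous regions cover all true positions. Both statements hold whenever $d/\log n\to\infty$, regardless of eigenvalue multiplicity.

\subsection{Existence of Strong Fits}

Strong fits exist near any well-separated set of approximate population solutions. The set may be a continuum of inequivalent embeddings.

\begin{proposition}\label{prop:exist}
Assume Conditions~\ref{c:deg}--\ref{c:flat} and $P_{ij}\ge\rho/M$ for $i\ne j$. Let $\eps>0$ be a sufficiently small constant, and let $h_0>0$ be a constant. Let $\cP$ be a nonempty compact set of embeddings that satisfy
\begin{equation}\label{eq:interior}
Z^\top1_n=0,\qquad \max_i|y_i|\le M/2,\qquad \lambda(Y)\ge2/M
\end{equation}
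and $\max_i|\nabla_{y_i}\bar L(Y)|\le\eps d$. Suppose that
\[
\bar L(Y)+\tfrac12\rho|Z^\top1_n|^2\ge\min_{\cP}\bar L+h_0nd
\]
whenever $\max_i|y_i|\le M$ and $Y$ is at Frobenius distance $\eps\sqrt n$ from $\cP$. Then, with probability tending to one, $L$ has a local minimizer within $\eps\sqrt n$ of $\cP$ that is a strong fit, with a larger constant in place of $M$.

Such a set $\cP$ exists if $\max_{i\ne j}|P_{ij}-p_{ij}(y_i^\star,y_j^\star)|\le c\rho$ for some $Y^\star$ satisfying \eqref{eq:interior} and a sufficiently small constant $c$.
\end{proposition}

\section{Discussion}\label{sec:disc}

The results separate the validity of an embedding's confidence regions from the optimality of the embedding. Validity follows from properties of the output. Optimality and a correct model are needed only to identify the targets with true latent positions.

Several limits remain. We treat binary independent edges and a fixed dimension, and we do not prove that a given algorithm always returns a regular fit. The constants are not explicit, and we do not claim that the exponent $1/4$ is optimal. For weak fits or heavy-tailed degrees, we control the proportion of nodes covered but prove neither simultaneous coverage nor Theorem~\ref{thm:target}.

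\appendix
\section*{Supplement: Proofs}

\section{Preliminaries}

We take $n$ large. For Theorem~\ref{thm:main}, bounded $n$ is absorbed into $C$. Besides the Bernstein and Chernoff inequalities, we use four standard results.
\begin{enumerate}
\item[(T1)] Let $X$ be symmetric with independent centered entries on and above the diagonal. If $|X_{ij}|\le a$ and $\max_i\sum_j\mathbb EX_{ij}^2\le v^2$, then $\Pr(\|X\|\ge Cv+t)\le ne^{-ct^2/a^2}$ \cite[Corollary 3.12 and Remark 3.13]{BvH}.
\item[(T2)] A Euclidean set of Gaussian width $w$ is covered by $\exp(Cw^2/t^2)$ balls of radius $t$ (Sudakov's inequality; \cite[Section 7.4]{Ver}).
\item[(T3)] A ball of $C^s$ functions on a bounded convex body in $\R^p$ has sup-norm entropy at most a constant times $t^{-p/s}$ at scale $t$ \cite[Theorem 2.7.1]{vdVW}.
\item[(T4)] If $I_i\in[0,1]$ is a function of row $i$ of $A$, then $\Pr\{|\sum_i(I_i-\mathbb EI_i)|>nt\}\le2e^{-nt^2}$. Indeed, each edge occurs in two rows, so Finner's inequality \cite{Finner} gives $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$ for nonnegative functions $f_i$ of the rows. Hoeffding's lemma completes the bound; see also \cite{GLSS}.
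\end{enumerate}

Let $D=\operatorname{diag}(d_i)$. Apply (T1) with $v^2=a=M/d$, together with the Chernoff bound. The event
\[
\cE_0=\Big\{d_i/2\le\textstyle\sum_jA_{ij}\le2d_i\text{ for all }i,\quad \|D^{-1/2}ED^{-1/2}\|\le Cd^{-1/2}\Big\}
\]
has probability $1-O(n^{-2})$. Put $\pi_i=d_i/(nd)\ge1/(Mn)$ and $\|X\|_\pi^2=\sum_i\pi_i|x_i|^2$. On $\cE_0$, every matrix $X$ with $n$ rows satisfies
\begin{equation}\label{eq:noise}
n^{-1}\|D^{-1/2}EX\|_\F^2\le C\|X\|_\pi^2 .
\end{equation}

Let $\cB=\{Y:\max_i|y_i|\le M\}$. We have $b_ib_j=d_i\pi_j\le M$. Hence $p_{ij}\asymp p_{ij}(1-p_{ij})\asymp d_i\pi_j$ on $\cB$, and the derivatives of $p_{ij}$ of any fixed order are $O(d_i\pi_j)$. For $|x|\le M$ and $0\le b\le\sqrt M$, define
\[
G_Y(x,b)=\sum_{j=1}^n\pi_j\,\frac{e^{\langle x,w_j\rangle+\alpha_j}}{1+bb_je^{\langle x,w_j\rangle+\alpha_j}}\,w_j,
\qquad \Lambda=\sum_j\pi_jw_jw_j^\top\succeq\frac{\lambda(Y)}M\,\mathrm I .
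\]
The derivatives of $G_Y$ of any fixed order are bounded uniformly over $Y\in\cB$. The Jacobian in $x$ is symmetric, and
\begin{equation}\label{eq:G}
\partial_xG_Y(x,b)\succeq c\Lambda,\qquad g_i=(AW)_i-d_iG_Y(y_i,b_i)+p_{ii}w_i ,
\end{equation}
where $p_{ii}$ is given by \eqref{eq:model}.

When $\lambda(Y)>0$, let $U=W\Lambda^{-1/2}$, with rows $u_j$, so that $\sum_j\pi_ju_ju_j^\top=\mathrm I$. Define
\[
s_i=d_i^{-1/2}(EU)_i,\quad \gamma_i=(d_i\Lambda)^{-1/2}g_i,\quad
\tH_i=d_i^{-1}\Lambda^{-1/2}H_i\Lambda^{-1/2},\quad \tV_i=d_i^{-1}\Lambda^{-1/2}V_i\Lambda^{-1/2}.
\]
Since $|u_j|^2\le C/\lambda(Y)$ and $\delta(Y)\ge d^{-1/2}$,
\begin{equation}\label{eq:omega}
\omega:=\max_{i,j}|u_j|/\sqrt{d_i}\le C\delta(Y).
\end{equation}
Also $\pi_i|u_i|^2\le M\omega^2$. For small $\omega$ it follows that $c\mathrm I\preceq\tH_i\preceq C\mathrm I$. A regular fit with small $\omega$ therefore satisfies, on $\cE_0$,
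\begin{equation}\label{eq:fit}
c_1\mathrm I\preceq\tV_i\preceq C\mathrm I,\qquad \sum_i|\gamma_i|^2\le C,\qquad \sum_i|s_i|^2\le Cn ,
\end{equation}
for a constant $c_1>0$. Below, a prime denotes a quantity computed from another embedding $Y'$, and $\Delta=Y-Y'$ unless stated otherwise.

\begin{lemma}\label{lem:lin}
Let $Y\in\cB$ and $\omega(1+|\gamma_i-s_i|)\le c$. Then $y_i^\circ$ exists, and $v_i=(d_i\Lambda)^{1/2}(y_i^\circ-y_i)$ satisfies
\[
\tH_iv_i=\gamma_i-s_i+O(\omega|\gamma_i-s_i|^2).
\]
If $V_i\succ0$, then $T_i(\Gamma)=|\Pi_i\tV_i^{-1/2}\tH_iv_i|$. Here $\Pi_i$ is the orthogonal projection onto $\tV_i^{1/2}\tH_i^{-1}\mathcal V$, and $\mathcal V$ is the range of $\Lambda^{-1/2}\Gamma^\top$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:target} reads $\Phi(v)=\gamma_i-s_i$, where
\[
\Phi(v)=d_i^{-1/2}\sum_{j\ne i}\big[\sigma\{\sigma^{-1}(p_{ij})+d_i^{-1/2}\langle v,u_j\rangle\}-p_{ij}\big]u_j .
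\]
Since $|(\log\sigma')'|\le1$, the Jacobian of $\Phi$ lies between $e^{-\omega|v|}\tH_i$ and $e^{\omega|v|}\tH_i$. Thus $v\mapsto v-\tH_i^{-1}\{\Phi(v)-\gamma_i+s_i\}$ is a contraction of the ball $|v|\le2|\tH_i^{-1}(\gamma_i-s_i)|$. On this ball $\Phi(v)=\tH_iv+O(\omega|v|^2)$, which proves the expansion.

For the last claim, put $K=\tV_i^{1/2}\tH_i^{-1}(d_i\Lambda)^{-1/2}\Gamma^\top$. Then $\Gamma(y_i^\circ-y_i)=K^\top\tV_i^{-1/2}\tH_iv_i$ and $\Gamma H_i^{-1}V_iH_i^{-1}\Gamma^\top=K^\top K$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

Fix a deterministic $\delta\in[d^{-1/2},\delta_0]$, where $\delta_0$ is a small constant. Put $\eta=\delta^{1/4}$ and $\lambda=1/(\delta\sqrt d)$, so that $n^{-1/2}\le\lambda\le1$.

\begin{lemma}\label{lem:net}
There is a deterministic set $\cN\subset\{Y'\in\cB:\lambda(Y')\ge\lambda\}$ of cardinality at most $\exp(Cn\eta^2)$ with the following property. On $\cE_0$, for every regular fit with $\delta(Y)\le\delta$, some $Y'\in\cN$ satisfies
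\begin{equation}\label{eq:close}
\|\Delta\|_\pi\le C\eta^3\sqrt\lambda,\qquad \|U-U'\|_\pi\le C\eta^3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $f(Y)$ have rows $f_i=(D^{-1}PU)_i-\Lambda^{-1/2}G_Y(y_i,b_i)$. This function does not depend on $A$. By \eqref{eq:G},
\[
f_i=d_i^{-1/2}(\gamma_i-s_i)-d_i^{-1}p_{ii}u_i,\qquad p_{ii}/d_i\le C\pi_i\le C(nd)^{-1/2}.
\]
By \eqref{eq:fit}, on $\cE_0$ all the fits in question belong to the deterministic set
\[
\mathcal D=\{Y\in\cB:\ \lambda(Y)\ge\lambda,\ \|f(Y)\|_\pi\le Cd^{-1/2}\}.
\]
Partition $\mathcal D$ into cells within which
\[
\|G_Y-G_{Y'}\|_\infty\le n^{-2},\qquad \|\Lambda^{-1/2}-\Lambda'^{-1/2}\|\le n^{-2},\qquad \|D^{-1}P(U-U')\|_\pi\le\eta^3\lambda .
\]
The first requirement costs entropy $C\sqrt n$, by (T3) with $p=k+2$ and $s=4p$. The second costs $C\log n$. For the third, let $\tilde P=D^{-1/2}PD^{-1/2}$. The set $\{D^{-1}PU:\|U\|_\pi^2\le k+1\}$ is isometric to $\{\tilde PX:\|X\|_\F^2\le k+1\}$. Its Gaussian width is at most $(k+1)\|\tilde P\|_\F$, and
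\[
\|\tilde P\|_\F^2\le\sum_{i,j}\frac{P_{ij}}{d_id_j}\le\frac{Mn}d .
\]
By (T2), the cost is $Cn/(d\eta^6\lambda^2)=Cn\eta^2$. Since $n\eta^2\ge\sqrt n$, there are at most $\exp(Cn\eta^2)$ cells. Let $\cN$ contain one point of each nonempty cell.

For $Y,Y'$ in the same cell,
\[
\Lambda^{-1/2}\{G_Y(y_i,b_i)-G_Y(y_i',b_i)\}=\{D^{-1}P(U-U')\}_i-f_i+f_i'+O(n^{-1}).
\]
By \eqref{eq:G}, the left side has norm at least $c|\Lambda^{1/2}\Delta_i|\ge c\sqrt\lambda|\Delta_i|$. As $d^{-1/2}=\eta^4\lambda$, we obtain $\sqrt\lambda\|\Delta\|_\pi\le C\eta^3\lambda$. Finally, $\|U-U'\|_\pi\le C\lambda^{-1/2}\|\Delta\|_\pi+Cn^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1: comparison with a net point.} Define $K_i=d_i^{-1}\sum_{j\ne i}(P_{ij}-p_{ij})^2u_ju_j^\top$. On $\cE_0$, the bounds \eqref{eq:close} imply
\begin{equation}\label{eq:compare}
\frac1n\sum_i|s_i-s_i'|^2\le C\eta^6,\qquad
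\frac1n\sum_i\big(\|\tH_i-\tH_i'\|+\|\tV_i-\tV_i'\|+\|K_i-K_i'\|\big)\le C\eta^3 .
\end{equation}
The first bound is \eqref{eq:noise}. For the second, each of the three matrices has the form $d_i^{-1}\sum_{j\ne i}\psi_{ij}u_ju_j^\top$, with
\[
0\le\psi_{ij}\le A_{ij}+P_{ij}+p_{ij},\qquad |\psi_{ij}-\psi_{ij}'|\le Cd_i\pi_j(|\Delta_i|+|\Delta_j|).
\]
In particular $n^{-1}\sum_i\psi_{ij}/d_i\le C\pi_j$. The average difference is therefore at most
\[
C\sum_j\pi_j|u_j-u_j'|(|u_j|+|u_j'|)+\frac Cn\sum_{i,j}\pi_j(|\Delta_i|+|\Delta_j|)|u_j'|^2
\le C\|U-U'\|_\pi+C\lambda^{-1/2}\|\Delta\|_\pi .
\]
This proves \eqref{eq:compare}. Since $(P_{ij}-p_{ij})^2\le\kappa(Y)(P_{ij}+p_{ij})$, the same column-sum bound gives
\begin{equation}\label{eq:kappa}
n^{-1}\sum_i\operatorname{tr}K_i\le C\kappa(Y).
\end{equation}

\textit{Step 2: normal approximation at a net point.} Take an $\eta^2$-net of the subspaces of each positive dimension in $\R^{k+1}$, in the operator norm of their projections. It has at most $\eta^{-C}$ elements. Fix $\mathcal V'$ in this net, of dimension $m$, and fix $Y'\in\cN$.

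Let $\Sigma_i=\operatorname{Cov}(s_i')$, so that $\mathbb E\tV_i'=\Sigma_i+K_i'$. Obtain $\Omega_i$ from $\mathbb E\tV_i'$ by raising all eigenvalues below $c_1/2$ to $c_1/2$. Let $\Pi_i^*$ be the projection onto $\Omega_i^{1/2}(\tH_i')^{-1}\mathcal V'$, and put
\[
X_i=\Pi_i^*\Omega_i^{-1/2}s_i',\qquad q_i=d_i^{-1}\sum_jP_{ij}|u_j'|^2 .
\]
The matrices $\Omega_i$ and $\Pi_i^*$ are deterministic, and $n^{-1}\sum_iq_i\le M(k+1)$. The vector $X_i$ is a sum of independent centered terms from row $i$. By \eqref{eq:omega}, their third absolute moments sum to at most $C\delta q_i$.

Let $N_i$ be a centered Gaussian vector with the covariance of $X_i$. On the range of $\Pi_i^*$, this covariance lies between $(1-Ct_i)\mathrm I$ and $\mathrm I$, where $t_i=\operatorname{tr}(\Omega_i-\Sigma_i)$. Both $F_m'(r)$ and $rF_m'(r)$ are bounded. Hence
\[
F_m(r)\le\Pr(|N_i|\le r)\le F_m(r)+Ct_i .
\]
Mollify indicators of balls at scale $\eta$, so that the third derivatives are $O(\eta^{-3})$. Lindeberg replacement then has error $C\delta q_i\eta^{-3}=C\eta q_i$. For every $r\ge0$ this gives
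\begin{equation}\label{eq:clt}
-C\eta(1+q_i)\le\Pr(|X_i|\le r)-F_m(r)\le C\eta(1+q_i)+Ct_i .
\end{equation}
Moreover, $\mathbb E\|\tV_i'-\mathbb E\tV_i'\|_\F^2\le d_i^{-2}\sum_jP_{ij}|u_j'|^4\le C\delta^2q_i$. Thus
\begin{equation}\label{eq:Vconc}
\Pr(\|\tV_i'-\mathbb E\tV_i'\|>\eta^2)\le C\eta^4q_i .
\end{equation}

\textit{Step 3: a union bound.} Apply (T4) with $t=C_1\eta$ to the indicators in \eqref{eq:clt} and \eqref{eq:Vconc}. Do this for every $Y'$, every $\mathcal V'$, and every multiple $r$ of $\eta$ in $[0,1/\eta]$. There are at most $\exp(Cn\eta^2)$ choices. For large $C_1$, all these empirical frequencies are within $C_1\eta$ of their means, except with probability $e^{-\sqrt n}$. By monotonicity in $r$, we then have for all $r\ge0$
\begin{equation}\label{eq:emp}
-C\eta\le\frac1n\#\{i:|X_i|\le r\}-F_m(r)\le C\eta+\frac Cn\sum_it_i .
\end{equation}

\textit{Step 4: conclusion.} Work on this event and on $\cE_0$. Given a regular fit with $\delta(Y)\le\delta$ and a contrast $\Gamma$, choose $Y'$ by Lemma~\ref{lem:net} and $\mathcal V'$ within $\eta^2$ of $\mathcal V$. Call node $i$ good if
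\[
|s_i|\le\eta^{-1},\qquad |\gamma_i|+|s_i-s_i'|\le\eta,\qquad \|\tH_i-\tH_i'\|+\|\tV_i-\mathbb E\tV_i'\|\le3\eta^2 .
\]
By \eqref{eq:fit}, \eqref{eq:compare}, Step 3 and Markov's inequality, all but $C\eta n$ nodes are good.

At a good node, $\Omega_i=\mathbb E\tV_i'$ because $\tV_i\succeq c_1\mathrm I$. All four matrices defining $\Pi_i$ and $\Pi_i^*$ have eigenvalues bounded above and below. Hence $\|\Pi_i\tV_i^{-1/2}-\Pi_i^*\Omega_i^{-1/2}\|\le C\eta^2$. Lemma~\ref{lem:lin} applies and gives $\tH_iv_i=-s_i'+O(\eta)$. Consequently
\[
\big|T_i(\Gamma)-|X_i|\big|\le C\eta\quad\text{at every good node.}
\]
Next, $t_i=\operatorname{tr}K_i'$ at good nodes, and $t_i\le\operatorname{tr}K_i'+C$ at all nodes. By \eqref{eq:compare} and \eqref{eq:kappa}, $n^{-1}\sum_it_i\le C\eta+C\kappa(Y)$. Thus \eqref{eq:emp} gives the theorem with $\delta$ in place of $\delta(Y)$.

Take a union bound over the $O(\log n)$ values $\delta=2^{-l}\delta_0\ge d^{-1/2}$. This covers all fits with $\delta(Y)\le\delta_0$. For the other fits the claim is trivial once $C$ is large.
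\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) A rejected true hypothesis has $1-F_m\{T_i(\Gamma)\}\le qR/n$. By Theorem~\ref{thm:main} and continuity of $F_m$, at most $qR+Cn\delta(Y)^{1/4}$ nodes satisfy this inequality.

(ii) The probability does not depend on $i$. Average it over $i$ and apply Theorem~\ref{thm:main} conditionally on $P$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sim}}

In this section and the next two, Conditions~\ref{c:deg}--\ref{c:flat} hold. Then $d_i\asymp d$, $\pi_i\asymp1/n$ and $\|P\|_\F\le Md$. On $\cE_0$ we have $\|E\|\le C\sqrt d$. For bounded $Y$ with $\lambda(Y)\ge c$, the eigenvalues of $H_i$ are of order $d$, and for bounded $x,x'$,
\begin{equation}\label{eq:mono}
\langle\bar g_i(x;Y)-\bar g_i(x';Y),\,x-x'\rangle\le-cd|x-x'|^2 .
\end{equation}

We work with a class larger than the strong fits, which will also serve for Proposition~\ref{prop:exist}. For a symmetric matrix $B$ with zero diagonal, let $g^B(Y)$ have rows $\sum_{j\ne i}(B_{ij}-p_{ij})w_j$. Let $\cS(B,t)$ be the set of $Y\in\cB$ with $\lambda(Y)\ge1/M$ such that
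\[
g^B(Y)=1_n\nu^\top+N+R,\qquad |\nu|\le d,\quad \|R\|_\F\le t,
\]
for some $N$ in the normal cone of the convex set $\cB$ at $Y$. A strong fit has $\sum_i|g_i|^2\le Cd$, so it belongs to $\cS(A,d)$.

\begin{lemma}\label{lem:finite}
There is a constant $c_0>0$ with the following property. If $\|B-P\|\le c_0d$ and $n^{-1/2}\le h\le1/2$, then $\cS(B,hd\sqrt n)$ is covered by at most $h^{-C}$ Frobenius balls of radius $Ch\sqrt n$ with centers in that set.
\end{lemma}

\begin{proof}
Take $Y,Y'$ in the set. Subtract their defining equations and take the inner product with $\Delta$. Use \eqref{eq:G} with $B$ in place of $A$, and the inequality $\langle N-N',\Delta\rangle\ge0$. This gives
\begin{equation}\label{eq:stab}
cd\|\Delta\|_\F\le\|B(W-W')\|_\F+Cd\sqrt n\,\|G_Y-G_{Y'}\|_\infty+\sqrt n|\nu-\nu'|+Chd\sqrt n ,
\end{equation}
with constants that do not depend on $c_0$.

Let the columns of $Q$ be orthonormal eigenvectors of $P$ for the eigenvalues exceeding $c_0d$ in absolute value. There are at most $M^2/c_0^2$ of them, and
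\[
\|B(W-W')\|_\F\le2c_0d\|\Delta\|_\F+Md\|Q^\top(W-W')\|_\F .
\]
The mixed second derivatives of the summands of $G_Y$ are $O(\pi_j)$. Hence $G_Y-G_{Y'}$ has Lipschitz constant at most $C\|\Delta\|_\F/\sqrt n$. For a fixed finite $c_0$-net $\mathcal G$ of its domain,
\[
\|G_Y-G_{Y'}\|_\infty\le\max_{\mathcal G}|G_Y-G_{Y'}|+Cc_0\|\Delta\|_\F/\sqrt n .
\]
For small $c_0$, both multiples of $\|\Delta\|_\F$ are absorbed into the left side of \eqref{eq:stab}. Choose one admissible $\nu$ for each $Y$. Then
\[
\|\Delta\|_\F\le C\sqrt n\,\{|\tau(Y)-\tau(Y')|+h\},\qquad
\tau(Y)=\big(Q^\top W/\sqrt n,\ \nu/d,\ G_Y|_{\mathcal G}\big).
\]
The vector $\tau(Y)$ has bounded norm and bounded dimension. Partition its range into cells of diameter $h$.
\end{proof}

Put $S=EW$, with rows $S_i$, and $\bar V_i=\sum_{j\ne i}\{P_{ij}(1-P_{ij})+(P_{ij}-p_{ij})^2\}w_jw_j^\top$.

\begin{lemma}\label{lem:row}
Fix $\eps\in(0,1/2)$. There is a deterministic set $\cN_\eps\subset\{Y'\in\cB:\lambda(Y')\ge1/M\}$ with at most $\eps^{-C}$ elements such that the following holds with probability tending to one. For every $Y\in\cS(A,d)$,
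\[
\max_i\big(|S_i|+\|V_i-\bar V_i\|\big)\le C\sqrt{d\log n},
\]
and some $Y'\in\cN_\eps$ satisfies
\[
\|\Delta\|_\F\le C\eps\sqrt n,\qquad \max_i|S_i-S_i'|\le C\eps\sqrt{d\log n}.
\]
The constants $C$ do not depend on $\eps$.
\end{lemma}

\begin{proof}
On $\cE_0$, $\|EW\|_\F\le C\sqrt{nd}$. Thus $\cS(A,d)\subset\cS(P,\eps d\sqrt n)$ for large $n$. Lemma~\ref{lem:finite} with $B=P$ and $h=\eps$ provides $\cN_\eps$.

Obtain $A^{(i)}$ from $A$ by setting row and column $i$ to zero. On $\cE_0$,
\[
\|A^{(i)}-P\|\le C\sqrt d,\qquad \|(A-A^{(i)})W\|_\F\le Cd,
\]
so $\cS(A,d)\subset\cS(A^{(i)},Cd)$. Whenever $\|A^{(i)}-P\|\le c_0d$, Lemma~\ref{lem:finite} with $h=Cn^{-1/2}$ covers the latter set by $n^C$ balls of radius $C$. Choose their centers as a function of $A^{(i)}$. They are then independent of row $i$ of $A$.

Condition on $A^{(i)}$ and apply Bernstein's inequality. Take a union bound over $i$, the centers $Y''$, and $Y'\in\cN_\eps$. With probability tending to one,
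\[
|S_i''|\le C\sqrt{d\log n},\qquad |S_i''-S_i'|\le C\sqrt{\rho\log n}\,\|Y''-Y'\|_\F+C\log n .
\]
If $Y''$ is the center nearest to $Y$, then $|S_i-S_i''|\le C(\sum_jE_{ij}^2)^{1/2}\le C\sqrt d$. Since $\sqrt d+\log n=o(\sqrt{d\log n})$, both bounds on $S_i$ follow.

Finally, $V_i-\bar V_i=\sum_{j\ne i}E_{ij}\{1-2p_{ij}(y_i,y_j)\}w_jw_j^\top$. The coefficients are bounded and Lipschitz in $(y_i,y_j)$. Replace $y_j$ by $y_j''$ for $j\ne i$, and $y_i$ by a point of a fixed $n^{-1}$-net of the ball. This changes the sum by $O(\sqrt d)$. The conditional Bernstein bound then applies to polynomially many sums, as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $\eps$ be small. For $Y'\in\cN_\eps$, put $\Psi_i=\sum_jP_{ij}(1-P_{ij})w_j'w_j'^\top+\eps d\,\mathrm I$. For a unit vector $a$, the sum $\langle a,\Psi_i^{-1/2}S_i'\rangle$ has variance at most one. Its summands are bounded by $C(\eps d)^{-1/2}=o(1/\sqrt{\log n})$. By Bernstein's inequality, it exceeds $(1+\eps)\sqrt{2\log n}$ with probability at most $n^{-1-\eps}$. Take a union bound over $i$, $\cN_\eps$ and an $\eps$-net of the sphere. With probability tending to one,
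\[
|\Psi_i^{-1/2}S_i'|\le(1+C\eps)\sqrt{2\log n}\quad\text{for all }i\text{ and }Y'\in\cN_\eps .
\]
Given a strong fit, choose $Y'$ by Lemma~\ref{lem:row}. That lemma and $\rho\sum_j|\Delta_j|\le C\eps d$ give $V_i\succeq\Psi_i-C\eps d\,\mathrm I$. As $V_i\succeq cd\,\mathrm I$, we have $\Psi_i\preceq(1+C\eps)V_i$. Therefore
\[
|\tV_i^{-1/2}s_i|=|V_i^{-1/2}S_i|\le(1+C\eps)\sqrt{2\log n}.
\]
Here $\omega\le Cd^{-1/2}$ and $|\gamma_i|\le C$, so $\omega(1+|\gamma_i-s_i|)\to0$ uniformly. Lemma~\ref{lem:lin} gives both conclusions after rescaling $\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:target}}

\textit{Part (i).} Let $\xi=Y^\circ-Y$, and choose $Y'$ by Lemma~\ref{lem:row}. As just shown, Lemma~\ref{lem:lin} applies at every node. It gives
\[
H_j\xi_j=g_j-S_j+O(|g_j-S_j|^2/d),\qquad \|\xi\|_\F^2\le Cn/d .
\]
We also have
\[
\|H_j-H_j'\|\le Cd(|\Delta_j|+\eps),\quad \|S\|_\F\le C\sqrt{nd},\quad \|S-S'\|_\F\le C\eps\sqrt{nd},\quad \sum_j|g_j|^2\le Cd .
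\]
By the Cauchy--Schwarz inequality, for large $n$,
\begin{equation}\label{eq:xi}
\sum_j\big|\xi_j+(H_j')^{-1}S_j'\big|\le C\eps n/\sqrt d .
\end{equation}

Let $\varphi_{ij}(x,y_j)=\{P_{ij}-p_{ij}(x,y_j)\}w_j$, and let $\dot\varphi_{ij}$ be its Jacobian in the second argument. The first and second derivatives of $\varphi_{ij}$ are $O(\rho)$ on bounded sets. By \eqref{eq:target}, $\sum_{j\ne i}\varphi_{ij}(y_i^\circ,y_j)=0$. Taylor expansion and \eqref{eq:xi} give
\begin{align*}
-\nabla_{y_i}\bar L(Y^\circ)=\sum_{j\ne i}\varphi_{ij}(y_i^\circ,y_j^\circ)
&=\sum_{j\ne i}\dot\varphi_{ij}(y_i^\circ,y_j')\xi_j+O\big(\rho\|\xi\|_\F^2+\rho\|\Delta\|_\F\|\xi\|_\F\big)\\
&=-\ell_i(y_i^\circ)+O(\eps\sqrt d),
\end{align*}
where $\ell_i(x)=\sum_{j\ne i}\dot\varphi_{ij}(x,y_j')(H_j')^{-1}S_j'$.

For fixed $x$ and $Y'$, $\ell_i(x)$ is linear in the independent variables $E_{jl}$, $j<l$. Its coefficients are deterministic and $O(1/n)$, so its variance is $O(1)$. By Bernstein's inequality, with probability tending to one, $|\ell_i(x)|\le C\sqrt{\log n}$ for all $i$, all $Y'\in\cN_\eps$, and all $x$ in an $n^{-1}$-net of the ball of radius $M+1$. On $\cE_0$, $\ell_i$ is $C\sqrt d$-Lipschitz, so the bound extends to the whole ball. Since $\log n=o(d)$ and $\eps$ is arbitrary, (i) follows.

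\smallskip
\textit{Part (ii).} We first record two facts. Up to a term that does not depend on $Y$, $L-\bar L$ equals $-\langle E,\Theta\rangle/2$. Since $\Theta$ has rank at most $k+2$, on $\cE_0$ we have
\begin{equation}\label{eq:unif}
\sup_{Y,Y'\in\cB}|(L-\bar L)(Y)-(L-\bar L)(Y')|\le Cn\sqrt d .
\end{equation}

Next, for any bounded $Y$, let $\tilde Y$ be an equivalent of $Y^\star$ that minimizes $\|Z-\tilde Z\|_\F$. Then $Z$ and $\tilde Z$ have the same column means. Hence $\tilde Y$ is bounded and $\lambda(\tilde Y)\ge c$. We claim that
\begin{equation}\label{eq:align}
\|\Theta(Y)-\Theta(Y^\star)\|_\F^2\ge cn\|Y-\tilde Y\|_\F^2 .
\end{equation}
Let $J=\mathrm I-1_n1_n^\top/n$, so that $J\Theta J=JZZ^\top J$. For $n\times k$ matrices, \cite[Lemma 5.4]{Tu} states that
\[
\|XX^\top-X_0X_0^\top\|_\F^2\ge2(\sqrt2-1)\,\lambda_{\min}(X_0^\top X_0)\min_{O^\top O=\mathrm I}\|X-X_0O\|_\F^2 .
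\]
With $X=JZ$ and $X_0=JZ^\star$, this bounds $Z-\tilde Z$. For $a=\alpha-\tilde\alpha$, we have
\[
\sqrt{2n}\,|a|\le\|a1_n^\top+1_na^\top\|_\F\le\|\Theta(Y)-\Theta(Y^\star)\|_\F+C\sqrt n\|Z-\tilde Z\|_\F .
\]
This proves \eqref{eq:align}.

Under the model, strong convexity in the off-diagonal entries of $\Theta$ gives, for $Y\in\cB$,
\begin{equation}\label{eq:KL}
\bar L(Y)-\bar L(Y^\star)\ge c\rho\|\Theta(Y)-\Theta(Y^\star)\|_\F^2-Cd .
\end{equation}
Now take a fit as in (ii) and put $\Xi=\Theta(Y^\circ)-\Theta(Y^\star)$. By \eqref{eq:unif}, \eqref{eq:KL} and $\|\xi\|_\F=o(\sqrt n)$, we have $\|\Xi\|_\F\le C\sqrt{c_\star}\,n$ for large $n$.

Let $\tilde Y$ be aligned with $Y^\circ$ as above, and now write $\Delta=Y^\circ-\tilde Y$, with latent part $\Delta_Z$. Let $R$ have entries $p_{ij}(y_i^\circ,y_j^\circ)-P_{ij}$ off the diagonal and zeros on it. Then
\[
\Xi=\Delta W^{\circ\top}+W^\circ\Delta^\top-\Delta_Z\Delta_Z^\top,\qquad RW^\circ=\nabla\bar L(Y^\circ),\qquad \|R\|_\F\le C\sqrt{c_\star}\,d .
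\]
Also $\sum_i\Xi_{ii}^2\le C\|\Delta\|_\F^2$. Using \eqref{eq:align},
\[
cd\|\Delta\|_\F^2\le c\rho\sum_{i\ne j}\Xi_{ij}^2\le\langle R,\Xi\rangle
\le2\|\nabla\bar L(Y^\circ)\|_\F\|\Delta\|_\F+C\sqrt{c_\star}\,d\|\Delta\|_\F^2 .
\]
For small $c_\star$, part (i) yields $\|\Delta\|_\F\le C\eps\sqrt{n/d}$. Consequently
\[
|\bar g_i(y_i^\circ;\tilde Y)|\le|\bar g_i(y_i^\circ;Y^\circ)|+C\rho\sqrt n\|\Delta\|_\F\le C\eps\sqrt d .
\]
Since $\bar g_i(\tilde y_i;\tilde Y)=0$, inequality \eqref{eq:mono} gives $|y_i^\circ-\tilde y_i|\le C\eps/\sqrt d$. Rescaling $\eps$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:exist}}

We use a centering penalty, as in \cite{Li,TSH}. Let $Y$ minimize $L+\rho|Z^\top1_n|^2/2$ over the points of $\cB$ within distance $\eps\sqrt n$ of $\cP$. By \eqref{eq:unif}, on $\cE_0$ its distance from $\cP$ is strictly less than $\eps\sqrt n$. Thus $g^A(Y)=1_n\nu^\top+N$, where $N$ is normal to $\cB$ and $\nu=(\rho Z^\top1_n,0)$ satisfies $|\nu|\le\eps d$. For small $\eps$ we have $\lambda(Y)\ge1/M$. So $Y\in\cS(A,d)$, and Lemma~\ref{lem:row} applies.

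Let $Y^\dagger\in\cP$ be nearest to $Y$. We have $g_i=S_i+\bar g_i(y_i;Y^\dagger)+O(\eps d)$ and $|\bar g_i(y_i^\dagger;Y^\dagger)|\le\eps d$. Since $\cB$ is a product of balls, \eqref{eq:mono} gives
\[
0\le\langle N_i,y_i-y_i^\dagger\rangle\le C\big(\eps d+\sqrt{d\log n}\big)|y_i-y_i^\dagger|-cd|y_i-y_i^\dagger|^2 .
\]
For small $\eps$ and large $n$, it follows that $Y$ is interior to $\cB$. Translating $Z$ toward mean zero, with $\alpha$ adjusted to preserve $\Theta$, leaves $L$ unchanged and strictly reduces a nonzero penalty. Hence $Z^\top1_n=0$. Every nearby embedding is equivalent to a nearby centered one, so $Y$ is a local minimizer of $L$.

Finally, $\bar V_i=\sum_{j\ne i}\{P_{ij}(1-p_{ij})^2+(1-P_{ij})p_{ij}^2\}w_jw_j^\top$ has eigenvalues of order $d$. By Lemma~\ref{lem:row}, so does $V_i$. This verifies Definition~\ref{def:fit} with a larger constant.

For the last assertion, let $\cP=\{[Z^\star O,\alpha^\star]:O^\top O=\mathrm I\}$. First compute $\bar L$ from the probabilities $p_{ij}(y_i^\star,y_j^\star)$. Its gradient vanishes on $\cP$. The embedding $\tilde Y$ in \eqref{eq:align} is within $C|Z^\top1_n|/\sqrt n$ of $\cP$. Hence \eqref{eq:align} and \eqref{eq:KL} give the separation inequality with $h_0\asymp\eps^2$. Replacing these probabilities by $P$ changes differences of $\bar L$ by $O(c\,nd)$ and nodewise gradients by $O(c\,d)$, where $c$ is the constant in the assertion. Fix $\eps$ and then take $c$ small. \qed

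\section{Proof of Proposition~\ref{prop:sharp}}

Add independent Bernoulli$(1/2)$ diagonal entries to $A$. Let $\theta$ be the second largest eigenvalue of the resulting matrix, with unit eigenvector $v$. Put $e=1_n/\sqrt n$. We use three facts that hold with probability tending to one.
\begin{itemize}
\item By the semicircle law, convergence of the Wigner spectral edge, and interlacing, both $\theta$ and $\|E\|$ equal $(1+o(1))\sqrt n$. By Hoeffding's inequality, $\max_i|(Ee)_i|\le C\sqrt{\log n}$.
\item Eigenvector delocalization \cite{EKYY} gives $\max_i|v_i|\le n^{-0.49}$.
\item For a small constant $\eps$, every set $I$ of $\lceil\eps n\rceil$ nodes satisfies $4\|E_{I\cdot}\|^2\le1.4n$. To see this, split $E_{I\cdot}$ into $E_{II}$ and $E_{II^c}$. Outside probability $Ce^{-t^2}$, their norms are at most $C(\sqrt{|I|}+t)$ and $\sqrt n/2+C(\sqrt{|I|}+t)$ \cite[Corollary 4.4.8 and Theorem 4.6.1]{Ver}. Take $t^2=Cn\eps\log(1/\eps)$ and a union bound over $I$.
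\end{itemize}

In Euclidean norm, $Ev=\theta v-(n/2)\langle e,v\rangle e+O(1)$. Taking the inner product with $e$ gives $\langle e,v\rangle=O(n^{-1/2})$. Put $x=Ee-\langle e,Ee\rangle e/2$, and define
\[
z_i=2\sqrt\theta\,v_i,\qquad \alpha_i=4x_i/\sqrt n-\log b_i .
\]
The matrix of fitted log odds is $4B$, where $B=xe^\top+ex^\top+\theta vv^\top$. Substitution gives $|(B-E)e|+|(B-E)v|=O(1)$, and $\max_{i,j}|B_{ij}|=O(n^{-0.48})$.

Let $R$ have entries $A_{ij}-p_{ij}$ off the diagonal and zeros on it. Since $\sigma(4t)=1/2+t+O(|t|^3)$, we have $\|R-(E-B)\|=o(1)$. So $|Re|+|Rv|=O(1)$. The vectors $e,v$ are nearly orthonormal and span the columns of $W$. Uniformly in $i$, both $H_i$ and $V_i$ lie between $(1/4\pm o(1))W^\top W$. Hence $Y$ is a regular fit, with $\lambda(Y)=(4+o(1))n^{-1/2}$ and $\delta(Y)\to\sqrt2/4$.

Here $\omega=O(n^{-0.49})$. By \eqref{eq:fit}, all but $o(n)$ nodes have $|\gamma_i-s_i|\le n^{0.1}$. At those nodes, Lemma~\ref{lem:lin} gives
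\[
T_i\ge(1-o(1))\,a_i,\qquad a_i:=2|\{(E-R)v\}_i| .
\]
Because $\langle v,Ev\rangle=\theta+O(1)$, we have $\sum_ia_i^2=(4+o(1))n$. By the third fact, the $\lceil\eps n\rceil$ largest terms contribute at most $1.5n$. Each other term is at most $r_0^2:=5/\eps$. Therefore
\[
\int_0^{r_0}2r\,\frac{\#\{i:T_i>r\}}n\,dr=\frac1n\sum_i\min(T_i^2,r_0^2)\ge\frac52-o(1).
\]
On the other hand, $\int_0^{r_0}2r\{1-F_2(r)\}\,dr\le\mathbb E\chi_2^2=2$. The claim follows with $c=1/(3r_0^2)$. \qed

\begin{thebibliography}{99}\small
\bibitem{AWK} E. Ancell, D. Witten and D. Kessler (2025). Post-selection inference with a single realization of a network. arXiv:2508.11843.
\bibitem{Athreya} A. Athreya, C. Priebe, M. Tang, V. Lyzinski, D. Marchette and D. Sussman (2016). A limit theorem for scaled eigenvectors of random dot product graphs. \emph{Sankhy\=a A} 78.
\bibitem{AAM} E. Auerbach, J. Auerbach and S. McKenzie (2026). Post-selection inference for network structure. arXiv:2607.00312.
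\bibitem{BvH} A. Bandeira and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44.
\bibitem{BM} A. Basak and S. Mukherjee (2017). Universality of the mean-field for the Potts model. \emph{Probab. Theory Related Fields} 168.
\bibitem{Berk} R. Berk, L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. \emph{Ann. Statist.} 41.
\bibitem{CD} S. Chatterjee and A. Dembo (2016). Nonlinear large deviations. \emph{Adv. Math.} 299.
\bibitem{Chen} Y.-C. Chen (2023). Statistical inference with local optima. \emph{J. Amer. Statist. Assoc.} 118.
\bibitem{DA} A. Davison and M. Austern (2023). Asymptotics of network embeddings learned via subsampling. \emph{J. Mach. Learn. Res.} 24.
\bibitem{EKYY} L. Erd\H os, A. Knowles, H.-T. Yau and J. Yin (2013). Spectral statistics of Erd\H os--R\'enyi graphs I: local semicircle law. \emph{Ann. Probab.} 41.
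\bibitem{Finner} H. Finner (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20.
\bibitem{FP} C. Foias and G. Prodi (1967). Sur le comportement global des solutions non-stationnaires des \'equations de Navier--Stokes en dimension 2. \emph{Rend. Sem. Mat. Univ. Padova} 39.
\bibitem{FT} C. Foias and R. Temam (1984). Determination of the solutions of the Navier--Stokes equations by a set of nodal values. \emph{Math. Comp.} 43.
\bibitem{GLSS} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan (2015). A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47.
\bibitem{HRH} P. Hoff, A. Raftery and M. Handcock (2002). Latent space approaches to social network analysis. \emph{J. Amer. Statist. Assoc.} 97.
\bibitem{HG} C. Huang and Y. Gu (2026). From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.
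\bibitem{Li} J. Li, S. Wu, C. Cui, G. Xu and J. Zhu (2023). Statistical inference on latent space models for network data. arXiv:2312.06605.
\bibitem{LCL} W. Li, N. Chakraborty and R. Lunde (2025). Assumption-lean inference for network-linked data. arXiv:2510.00287.
\bibitem{MWCC} C. Ma, K. Wang, Y. Chi and Y. Chen (2020). Implicit regularization in nonconvex statistical estimation. \emph{Found. Comput. Math.} 20.
\bibitem{MMY} Z. Ma, Z. Ma and H. Yuan (2020). Universal latent space model fitting for large networks with edge covariates. \emph{J. Mach. Learn. Res.} 21.
\bibitem{MBM} S. Mei, Y. Bai and A. Montanari (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46.
\bibitem{TL} R. Taing and K. Levin (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.
\bibitem{TC} M. Tang and J. Cape (2025). Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. Preprint.
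\bibitem{TSH} Y. Tian, J. Sun and Y. He (2026). Bridging theory and practice: statistical inference for latent space models of networks. arXiv:2605.08677.
\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. \emph{Proc. ICML}; arXiv:1507.03566.
\bibitem{vdVW} A. van der Vaart and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{Ver} R. Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem{White} H. White (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50.
\bibitem{XX} F. Xie and Y. Xu (2023). Efficient estimation for random dot product graphs via a one-step procedure. \emph{J. Amer. Statist. Assoc.} 118.
\end{thebibliography}

\end{document}
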